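# HELLY-TYPE THEOREMS FOR CALMNESS AND LINEAR REGULARITY UNDER THE SHAPIRO PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the calmness of a nonconvex system in $n$ unknowns can be certified $n$ constraints at a time. Suppose that the subsystems with at most $n$ members have the Shapiro property and are calm, both uniformly in the subsystem. We prove that all subsystems, finite or infinite, are then calm with no loss in the common modulus. This modulus is therefore determined by the strong Abadie constraint qualification for the small subsystems. For Hölder estimates there is an exact threshold. Among finite collections of closed sets in $\mathbb R^n$, $n\ge2$, with the $q$-order Shapiro property, $q\ge1$, regularity of order $p\in(0,1]$ has Helly number $n$ if $pq\ge1$ or $q>2$, and has no finite Helly number otherwise. As an application, we give a primal formula for the common linear regularity modulus of all subcollections of a possibly infinite collection in $\mathbb R^n$ with the uniform C-Shapiro property.

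**Key words.** calmness, Helly number, Shapiro property, Abadie CQ, linear regularity

**AMS subject classifications.** 90C31, 49J53, 52A35

## 1. Introduction

Let $X$ be a normed space of finite dimension $n\ge 1$ and $Y$ a Banach space. A closed multifunction $M:Y\rightrightarrows X$ is *$p$-order calm* at $(0,\bar x)\in\operatorname{gph}(M)$, where $p>0$, if for some $\tau,\delta>0$,

$$d(x,M(0))\le\tau\|y\|^p\quad\forall y\in B(0,\delta),\ x\in M(y)\cap B(\bar x,\delta).\tag{1.1}$$

For $p=1$ this is calmness, and the infimum of the admissible $\tau$ is the calmness modulus. Shen, Yao, and Zheng [17] compared calmness with the strong Abadie constraint qualification (ACQ)

$$DM(0,u)(\eta B_Y)\subset T(M(0),u)+B_X,\tag{1.2}$$

where $T$ is the Bouligand tangent cone and $DM$ is the associated derivative. The two notions differ in general. They agree under the Shapiro property [1, 16], which asks that short secants of the graph be nearly tangent to it.

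**Theorem 1.1** ([17, Corollary 4.6]). *If $M$ has the Shapiro property at $(0,\bar x)$, then its calmness modulus there is the reciprocal of the supremum of those $\eta>0$ for which (1.2) holds at all $u\in M(0)$ near $\bar x$.*

In practice $M$ is assembled from many constraints, and (1.2) requires the tangent cones of the set that they cut out together. The basic example is a collection of closed sets $\{A_i\}_{i\in I}$ through a point $a$. Write $A_K:=\bigcap_{i\in K}A_i$. Calmness then means *linear regularity*: $d(x,A_I)\le\tau\sup_i d(x,A_i)$ for $x$ near $a$.

This property does not pass to subcollections, since adding the set $\{a\}$ makes any collection linearly regular. When every subcollection has it, one speaks of *innate* linear regularity. Innate conditions arise in the analysis of projection methods with random control [3, 4]. For convex sets, innate linear regularity can be tested on small subcollections, by the following classical consequence of Helly's theorem (cf. Levin [10]).

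**Theorem 1.2.** *If the $A_i\subset X$ are closed and convex and have a common point, then*

$$d(x,A_I)=\sup\{d(x,A_J):J\subset I,\ 1\le|J|\le n\}\quad\forall x\in X.$$

The Shapiro property replaces convexity in Theorem 1.1. Can it do so here as well? That is, *is a system with the Shapiro property calm as soon as its subsystems with at most $n$ members are calm?* The Shapiro property is not preserved by intersections, so nothing is known in advance about the shape of the full solution set. Moreover, under Clarke regularity alone the answer is negative, even if $n$ is replaced by any larger number (Example 2.3).

We show that the answer is positive. Our results are as follows.

- If the sets $A_J$ with $|J|\le n$ have the Shapiro property at $a$, uniformly in $J$, then Theorem 1.2 holds up to a factor tending to $1$ as $x\to a$. All other intersections inherit the Shapiro property (Theorem 4.1 and Corollary 4.4).
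- Suppose that the subsystems with at most $n$ members have the uniform $q$-order Shapiro property, with $q\ge1$ and $pq\ge1$. Then their common $p$-order calmness modulus equals that of all subsystems (Theorem 4.5). For $p=q=1$ it is computed by their strong ACQ (Corollary 4.6).
- For $n\ge2$ and $p\le1$, the number $n$ is optimal. If also $1\le q\le2$ and $pq<1$, no finite number works (Theorem 5.1). For finite polynomial systems in at least three unknowns, a Helly-type theorem holds exactly when $p>1/2$ (Theorem 5.2).

Calmness moduli have been expressed through subsets of active indices for linear systems [6] and, recently, studied in this way for smooth convex systems [5]. Li, Ng, and Pong [11] reduce a constraint qualification for infinite convex systems to finite subsystems under continuity assumptions. For nonconvex subsmooth sets, dual criteria for linear regularity appear in [19] for finite collections and in [18, 20] for infinite ones. These criteria involve the normal cones of the full intersection. The primal criterion of [17] covers collections that are either finite or convex, and its necessity fails for infinite collections. To our knowledge, no reduction of calmness to subsystems of bounded size was known in the nonconvex setting considered here.

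Topological Helly theorems [8, 12, 7], surveyed in [14], derive nonempty intersection from topological hypotheses on the partial intersections. From this work we borrow the device of mapping the faces of a simplex into prescribed intersections. We combine it with the approximation scheme of Michael's theory of paraconvex sets [13], which supplies the metric control needed for calmness.

Section 2 contains notation and a first counterexample. Section 3 derives a convex hull estimate from the Shapiro property, and section 4 proves the Helly-type theorems. Section 5 establishes the thresholds for $p$-order calmness. Section 6 treats linear regularity.

## 2. Preliminaries

Throughout, $\dim X=n$. Open and closed balls are written $B(x,r)$ and $B[x,r]$, and $B_X:=B[0,1]$. The product $Y\times X$ carries the sum norm. We use the conventions $\inf\emptyset=+\infty$, $\sup\emptyset=0$, $1/0=+\infty$, and $1/(+\infty)=0$.

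Let $G$ be a closed subset of a Banach space and $u\in G$. The Bouligand cone $T(G,u)$ consists of the limits of sequences $h_k$ such that $u+t_kh_k\in G$ for some $t_k\to0^+$. The Clarke tangent cone is denoted by $T_C(G,u)$. The derivative $DM(y,x)$ is the multifunction with graph $T(\operatorname{gph}(M),(y,x))$.

For a closed set $S\subset X$, $u\in S$, and $h\in X$, the definitions and the compactness of $B_X$ give

$$d(h,T(S,u))\le\liminf_{t\to0^+}\frac{d(u+th,S)}t\le\limsup_{t\to0^+}\frac{d(u+th,S)}t\le d(h,T_C(S,u)).\tag{2.1}$$

If $u$ is a nearest point of $S$ to $x$, then by the remark following [17, Theorem 4.1],

$$d(x-u,T(S,u))=\|x-u\|.\tag{2.2}$$

**Definition 2.1.** Let $q\ge1$, and let $G_\lambda$ be closed subsets of Banach spaces, with $g_\lambda\in G_\lambda$. The family $\{G_\lambda\}$ has the *uniform $q$-order Shapiro property* at the points $g_\lambda$ if for every $\varepsilon>0$ there is $\delta>0$ such that, for all $\lambda$,

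$$d(v-u,T(G_\lambda,u))\le\varepsilon\|v-u\|^q\quad\forall u,v\in G_\lambda\cap B(g_\lambda,\delta).\tag{2.3}$$

Using $T_C$ in place of $T$ defines the *uniform $q$-order C-Shapiro property*. The order is omitted when $q=1$.

For a finite family, this says only that each member has the corresponding property of [17].

Let $I$ be a nonempty index set. We write $\mathcal I_k$ for the family of its nonempty subsets with at most $k$ elements, and $\mathcal I_\infty$ for the family of all its nonempty subsets, finite or not.

A *system* is a family of closed multifunctions $M_i:Y_i\rightrightarrows X$, $i\in I$, where each $Y_i$ is a Banach space and $\bar x\in M_i(0)$ for all $i$. For $K\in\mathcal I_\infty$, let $Y_K$ be the space of bounded families $y=(y_i)_{i\in K}$ with the supremum norm, and put

$$M_K(y):=\bigcap_{i\in K}M_i(y_i),\qquad S_K:=M_K(0).$$

**Definition 2.2.** For $p>0$ and $k\in\mathbb N\cup\{\infty\}$, let $\tau_{p,k}$ be the infimum of all $\tau>0$ for which there is $\delta>0$ such that

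$$d(x,S_K)\le\tau\|y\|^p\quad\forall K\in\mathcal I_k,\ y\in B(0,\delta),\ x\in M_K(y)\cap B(\bar x,\delta).\tag{2.4}$$

Thus $\tau_{p,k}$ is nondecreasing in $k$. When $I$ is finite, it is the largest $p$-order calmness modulus of a subsystem with at most $k$ members.

Constraints $f_i(x)\in C_i$, with $f_i:X\to Y_i$ continuous and $C_i$ closed, correspond to

$$M_i(y):=\{x\in X:f_i(x)-y\in C_i\}.\tag{2.5}$$

In this case $\inf\{\|y\|:x\in M_K(y)\}=\sup_{i\in K}d(f_i(x),C_i)$. If the $f_i$ are equicontinuous at $\bar x$, then (2.4) is therefore the usual local error bound.

In particular, take $f_i=\mathrm{id}$, $C_i=A_i$, and $\bar x=a$. Then (2.4) becomes

$$d(x,A_K)\le\tau\sup_{i\in K}d(x,A_i)^p\quad\forall K\in\mathcal I_k,\ x\in B(a,\delta).\tag{2.6}$$

A collection $\{A_i\}_{i\in K}$ is *$p$-order regular* at $a$ if it satisfies the inequality in (2.6) for some $\tau,\delta>0$.

The next example shows that Clarke regularity, that is, $T=T_C$, gives no Helly-type theorem.

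**Example 2.3.** Let $m\ge2$. Put $\gamma_0(t):=0$ and $\gamma_j(t):=t^2+jt^4$ for $1\le j\le m$, and let $\Gamma_j\subset\mathbb R^2$ be the graph of $\gamma_j$. For $1\le i\le m$, let

$$A_i:=\bigcup\{\Gamma_j:0\le j\le m,\ j\ne i\}.$$

The curves meet only at the origin, where they have a common tangent. So the algebraic sets $A_i$ are Clarke regular everywhere. Their intersection is $\Gamma_0$. The point $(t,\gamma_1(t))$ is within $t^4$ of every $A_i$ and at least $t^2$ from $\Gamma_0$. Hence the collection is not linearly regular at $0$.

Every proper subcollection $\{A_i\}_{i\in J}$, however, is linearly regular at $0$. Near $0$, the distance from $(t,s)$ to $\Gamma_j$ is comparable to the vertical distance $v_j:=|s-\gamma_j(t)|$, so it is enough to compare vertical distances.

Let $v_j$ be the smallest of $v_0,\dots,v_m$. If $j\notin J$, then $\Gamma_j\subset A_J$ and we are done. If $j\in J$, the vertical distance to $A_j$ equals $v_{j'}$ for some $j'\ne j$. If $j'=0$, we are again done. Otherwise $2v_{j'}\ge v_j+v_{j'}\ge t^4$. Any $l\in\{1,\dots,m\}\setminus J$ then satisfies $\Gamma_l\subset A_J$ and $v_l\le v_{j'}+mt^4\le(2m+1)v_{j'}$.

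## 3. Shapiro property and convex hulls

Our arguments use the Shapiro property through the following local variant of Michael's paraconvexity [13].

**Definition 3.1.** In the setting of Definition 2.1, the family $\{G_\lambda\}$ is *$q$-order asymptotically convex* at the points $g_\lambda$ if for every $\varepsilon>0$ there is $\delta>0$ such that

$$d(z,G_\lambda)\le\varepsilon(\operatorname{diam}F)^q$$

for all $\lambda$, all nonempty finite $F\subset G_\lambda\cap B(g_\lambda,\delta)$, and all $z\in\operatorname{conv}F$. Again the order is omitted when $q=1$.

We begin with segments.

**Lemma 3.2.** *Let $G$ be a closed subset of a Banach space, $x\in G$, and $0<\kappa\le\rho$. Suppose that $d(x-w,T(G,w))<\kappa$ for all $w\in G\cap B[x,\rho]$. Then*

$$d(u+t(x-u),G)\le\kappa t\quad\forall u\in G\cap B[x,\rho],\ t\in[0,1/2].$$

*Proof.* Fix $u$ and $t_0\in[0,1/2]$, and put $z_t:=u+t(x-u)$. The set

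$$\Omega:=\{(t,w)\in[0,t_0]\times G:\|w-z_t\|\le\kappa t\}$$

is closed and contains $(0,u)$. Ekeland's variational principle, applied to $(t,w)\mapsto-t$, gives $(t,w)\in\Omega$ such that

$$t'-t\le\tfrac18\big(|t'-t|+\|w'-w\|/\rho\big)\quad\forall(t',w')\in\Omega.\tag{3.1}$$

It suffices to show that $t=t_0$.

Suppose that $t<t_0$. We have $\|x-w\|\le(1-t)\rho+\kappa t\le\rho$. Hence there are arbitrarily small $s\in(0,1)$ and vectors $h$ with $w':=w+sh\in G$ and $\|h-(x-w)\|<\kappa$. Choose $s$ so that $t':=t+s(1-t)\le t_0$. Since $z_{t'}=z_t+s(x-z_t)$,

$$w'-z_{t'}=(1-s)(w-z_t)+s\big(h-(x-w)\big).$$

This vector has norm at most $(1-s)\kappa t+s\kappa=\kappa t'$, so $(t',w')\in\Omega$. But $t'-t\ge s/2$ and $\|h\|\le2\rho$, so (3.1) gives $s/2\le3s/8$, a contradiction. ∎

**Proposition 3.3.** *The uniform $q$-order Shapiro property implies $q$-order asymptotic convexity.*

*Proof.* Let $0<\varepsilon<1$. Choose $\delta\le1/8$ so that (2.3) holds with constant $\varepsilon/2$ and radius $9\delta$. Fix $\lambda$ and omit it from the notation.

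Let $F=\{x_1,\dots,x_N\}\subset G\cap B(g,\delta)$ have diameter $\Delta>0$, and let $z=\sum_j\mu_jx_j$ be a convex combination. Lemma 3.2 applies to each $x_j$ with $\rho:=4\Delta$ and $\kappa:=\varepsilon\rho^q$.

Take $s\in(0,1/8)$ and any $u_0\in G$ with $\|u_0-z\|<2\Delta$. Choose successively $u_1,\dots,u_N\in G$ such that

$$\|u_j-u_{j-1}-s\mu_j(x_j-u_{j-1})\|\le\kappa s\mu_j.$$

The proof of Lemma 3.2 supplies $u_j$ as long as $u_{j-1}\in B[x_j,\rho]$. This holds by induction: the $j$th step has length at most $2\rho s\mu_j$, so $\|u_j-u_0\|\le2\rho s\le\Delta$, while $u_0$ is within $3\Delta$ of every point of $F$.

Summing over $j$ gives $\|u_N-u_0-s(z-u_0)\|\le\kappa s+2\rho s^2$. Therefore

$$d(z,G)\le(1-s)\|z-u_0\|+\kappa s+2\rho s^2.$$

Take the infimum over $u_0$, rearrange, divide by $s$, and let $s\to0^+$. This yields $d(z,G)\le\kappa=4^q\varepsilon\Delta^q$. ∎

For systems of the form (2.5), asymptotic convexity can be checked one constraint at a time.

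**Proposition 3.4.** *Let $q\ge1$ and let the $M_i$ be given by (2.5). Assume that*

(i) *$\{C_i\}$ has the uniform $q$-order Shapiro property at the points $f_i(\bar x)$;*

(ii) *the $f_i$ are differentiable on a common neighborhood of $\bar x$, and $\sup_i\|f_i'(\bar x)\|<\infty$;*

(iii) *for every $\varepsilon>0$ there is $\delta>0$ such that $\|f_i'(x)-f_i'(u)\|\le\varepsilon\|x-u\|^{q-1}$ for all $i$ and all distinct $x,u\in B(\bar x,\delta)$.*

*Then $\{\operatorname{gph}(M_K)\}_{K\in\mathcal I_\infty}$ is $q$-order asymptotically convex at $(0,\bar x)$.*

*Proof.* The $f_i$ have a common Lipschitz constant $L$ near $\bar x$. Fix $\varepsilon>0$. Let $(y,x)=\sum_k\mu_k(y^k,x^k)$ be a convex combination of points of $\operatorname{gph}(M_K)$ that are sufficiently close to $(0,\bar x)$ and form a set of diameter $\Delta$.

For each $i\in K$, the points $c_i^k:=f_i(x^k)-y_i^k\in C_i$ are close to $f_i(\bar x)$ and form a set of diameter at most $(L+1)\Delta$. Averaging the inequalities

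$$\|f_i(x^k)-f_i(x)-f_i'(x)(x^k-x)\|\le\varepsilon\Delta^q$$

shows that $f_i(x)-y_i$ is within $\varepsilon\Delta^q$ of $\sum_k\mu_kc_i^k$. By Proposition 3.3,

$$d\big((y,x),\operatorname{gph}(M_K)\big)\le\sup_{i\in K}d(f_i(x)-y_i,C_i)\le\varepsilon\big(1+(L+1)^q\big)\Delta^q.$$

The required neighborhoods do not depend on $K$. ∎

Orders above two force convexity. We include a proof of this elementary fact because it is needed in section 5.

**Proposition 3.5.** *If a closed set $A\subset\mathbb R^n$ has the $q$-order Shapiro property at $a$ for some $q>2$, then $A\cap B(a,r)$ is convex for some $r>0$.*

*Proof.* Use the Euclidean norm. By Proposition 3.3 there is $\delta\in(0,1)$ such that

$$d\big((u+v)/2,A\big)\le\|u-v\|^q/4\quad\forall u,v\in A\cap B(a,\delta).\tag{3.2}$$

Let $x,y\in A\cap B(a,\delta/10)$ and $\ell:=\|x-y\|$. Starting from the chain $x,y$, repeatedly insert between any two consecutive points a nearest point of $A$ to their midpoint. The largest step $\ell_k$ after $k$ rounds satisfies $\ell_{k+1}\le\frac12\ell_k(1+\ell_k/2)$. By induction, $\ell_k\le2^{-k}\ell e^{2\ell}\le2^{1-k}\ell$, and the chains stay in $B[x,2\ell]\subset B(a,\delta)$.

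For $N=2^k$, choose a chain $x=x_0,\dots,x_N=y$ in $A$ that minimizes $E:=\sum_j\|w_j\|^2$, where $w_j:=x_j-x_{j-1}$. Then $E\le4\ell^2/N$. By the Cauchy–Schwarz inequality, this chain also lies in $B[x,2\ell]$.

By minimality, each interior point $x_j$ is a nearest point of $A$ to the midpoint of its neighbors. Hence (3.2) gives

$$\sum_j\|w_{j+1}-w_j\|\le\tfrac12\sum_j\|w_j+w_{j+1}\|^q\le2^{q-1}E^{q/2}=O(N^{-q/2}).$$

Each $w_j$ thus differs from the mean $(y-x)/N$ by $O(N^{-q/2})$. So $\|x_{N/2}-(x+y)/2\|=O(N^{1-q/2})\to0$, and $(x+y)/2\in A$. Since $A$ is closed, $A\cap B(a,\delta/10)$ is convex. ∎

## 4. Main results

We first give the nonconvex counterpart of Theorem 1.2. No calmness is assumed in it.

**Theorem 4.1.** *Let $\{A_i\}_{i\in I}$ be closed subsets of $X$ containing $a$, and suppose that $\{A_J\}_{J\in\mathcal I_n}$ is asymptotically convex at $a$. Then for every $\theta>0$ there is $\delta>0$ such that*

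$$d(x,A_K)\le(1+\theta)\sup_{J\in\mathcal I_n,\ J\subset K}d(x,A_J)\quad\forall K\in\mathcal I_\infty,\ x\in B(a,\delta).\tag{4.1}$$

The proof requires two lemmas. Call a closed set $E$ *$\varepsilon$-convex on $U$* if $d(z,E)\le\varepsilon\operatorname{diam}F$ whenever $F\subset E\cap U$ is finite and $z\in\operatorname{conv}F$. The first lemma is a local form of Michael's construction [13].

**Lemma 4.2.** *Let $E\subset X$ be closed, $a\in E$, and let $E$ be $\frac18$-convex on $B(a,5\delta)$. Then there is a continuous map $\pi:B(a,\delta)\to E$ such that $\|\pi(z)-z\|\le4d(z,E)$ for all $z\in B(a,\delta)$.*

*Proof.* The open sets $U_e:=\{z:\|z-e\|<2d(z,E)\}$, $e\in E$, cover $X\setminus E$. Take a locally finite partition of unity $\{\psi_e\}$ subordinate to them. Put $g(z):=\sum_e\psi_e(z)e$ for $z\notin E$, and $g(z):=z$ for $z\in E$. Then $\|g(z)-z\|\le2d(z,E)$, so $g$ is continuous on $X$. Moreover,

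$$d(g(z),E)\le\tfrac12d(z,E)\quad\text{whenever }B[z,2d(z,E)]\subset B(a,5\delta).$$

Let $z\in B(a,\delta)$ and $d_0:=d(z,E)<\delta$. By induction, the iterates $z_k:=g^k(z)$ satisfy

$$d(z_k,E)\le2^{-k}d_0,\qquad\|z_k-z\|\le4(1-2^{-k})d_0.$$

Indeed, these bounds give $B[z_k,2d(z_k,E)]\subset B[z,4d_0]\subset B(a,5\delta)$, which permits the next step. So $g^k$ converges uniformly on $B(a,\delta)$, and its limit is the required map. ∎

The second lemma treats $n+1$ sets. It uses the topological Radon theorem of Bajmóczy and Bárány [2]: *for every continuous map from an $(n+1)$-dimensional simplex to $\mathbb R^n$, there are two disjoint faces whose images meet.*

**Lemma 4.3.** *Let $E_0,\dots,E_n\subset X$ be closed sets containing $a$, and let $0<\varepsilon<5^{-n}/2$. Suppose that every intersection of at most $n$ of these sets is $\varepsilon$-convex on $B(a,15\delta)$. Then*

$$(1-2\cdot5^n\varepsilon)\,d\Big(x,\bigcap_{i=0}^nE_i\Big)\le\max_{0\le j\le n}d\Big(x,\bigcap_{i\ne j}E_i\Big)\quad\forall x\in B(a,\delta).$$

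*Proof.* Let $R$ be the distance on the left and $r$ the maximum on the right, so that $r\le R<\delta$. We may assume $R>0$. Choose

$$v_j\in B[x,r]\cap\bigcap_{i\ne j}E_i\quad(0\le j\le n),\qquad v_{n+1}\in B[x,R]\cap\bigcap_{i=0}^nE_i.$$

Let $\Sigma$ be a simplex with vertices labeled $0,\dots,n+1$, and let $\Phi_0:\Sigma\to X$ be the affine map sending vertex $j$ to $v_j$. For a face $\sigma$, put

$$E_\sigma:=\bigcap\{E_i:0\le i\le n,\ i\text{ is not a vertex of }\sigma\},$$

where an empty intersection means $X$. These sets increase with $\sigma$, and $v_j\in E_\sigma$ for every vertex $j$ of $\sigma$. If $\dim\sigma\ge1$, then $E_\sigma$ involves at most $n$ of the $E_i$. Consequently,

$$d(\Phi_0(t),E_\sigma)\le2\varepsilon R\quad\forall t\in\sigma.\tag{4.2}$$

For $k=0,\dots,n$ we construct continuous maps $\Phi_k:\Sigma\to X$ such that

$$\Phi_k(\sigma)\subset E_\sigma\ \text{ if }\dim\sigma\le k,\qquad\|\Phi_k-\Phi_0\|_\infty\le e_k:=2(5^k-1)\varepsilon R.\tag{4.3}$$

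The map $\Phi_0$ has these properties. Suppose that $\Phi_{k-1}$ has been constructed. Since $e_{k-1}\le R$, its image lies in $B(a,3\delta)$. For each $k$-face $\sigma$, Lemma 4.2 gives a map $\pi_\sigma:B(a,3\delta)\to E_\sigma$. Set

$$\xi:=\pi_\sigma\circ\Phi_{k-1}-\Phi_{k-1}\quad\text{on }\sigma.$$

This function vanishes on the relative boundary of $\sigma$, which $\Phi_{k-1}$ already maps into $E_\sigma$. Hence $\xi$ is well defined and continuous on the union of the $k$-faces. By (4.2), $\|\xi\|\le4(e_{k-1}+2\varepsilon R)$.

Extend $\xi$ to $\Sigma$ with the same bound, using Tietze's theorem followed by a radial retraction. Then $\Phi_k:=\Phi_{k-1}+\xi$ satisfies (4.3), because $5e_{k-1}+8\varepsilon R=e_k$.

By the topological Radon theorem, there are disjoint faces $\sigma,\sigma'$ and a point $w\in\Phi_n(\sigma)\cap\Phi_n(\sigma')$. Both faces have dimension at most $n$, so

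$$w\in E_\sigma\cap E_{\sigma'}=\bigcap_{i=0}^nE_i.$$

One of the two faces omits vertex $n+1$, and $\Phi_0$ maps that face into $B[x,r]$. Therefore $R\le\|w-x\|\le r+2\cdot5^n\varepsilon R$. ∎

Each use of Lemma 4.3 worsens the constant and shrinks the neighborhood. We therefore use it a bounded number of times and treat larger subcollections differently.

*Proof of Theorem 4.1.* Let $\varphi_K(x)$ denote the supremum in (4.1). The function $\varphi_K$ is $1$-Lipschitz, its zero set is $A_K$, and $\varphi_K(x)\le\|x-a\|$.

*Step 1. For each finite $m\ge n$, the theorem holds with $\mathcal I_m$ in place of $\mathcal I_\infty$.*

This is trivial for $m=n$. Assume it for $m$. Then $\{A_K\}_{K\in\mathcal I_m}$ is asymptotically convex at $a$. Indeed, let $F\subset A_K$ be finite and close enough to $a$, and let $z\in\operatorname{conv}F$. Since $F\subset A_J$ for every $J\subset K$,

$$d(z,A_K)\le2\varphi_K(z)\le2\varepsilon\operatorname{diam}F.$$

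If $|K|=m+1$, partition $K$ into nonempty sets $K_0,\dots,K_n$ and put $E_j:=A_{K_j}$. An intersection of at most $n$ of the $E_j$ involves at most $m$ indices. For small $\varepsilon>0$, Lemma 4.3 and the induction hypothesis give

$$(1-2\cdot5^n\varepsilon)\,d(x,A_K)\le\max_jd(x,A_{K\setminus K_j})\le(1+\varepsilon)\varphi_K(x)$$

on a neighborhood of $a$ that does not depend on $K$. This proves the assertion for $m+1$.

*Step 2. Arbitrary subcollections.*

Let $0<\theta\le1/2$ and $m:=n(n+1)$. Choose $\delta$ so that the inequality in (4.1) holds for all $K\in\mathcal I_m$ on $B(a,\delta)$, and so that every $A_J$, $J\in\mathcal I_n$, is $\theta/3$-convex on $B(a,3\delta)$.

Fix $K\in\mathcal I_\infty$ and $x\in B(a,\delta)$, and put $\rho:=\varphi_K(x)$. Consider the compact convex sets

$$Q_J:=\operatorname{conv}\big(A_J\cap B[x,(1+\theta)\rho]\big),\qquad J\in\mathcal I_n,\ J\subset K.$$

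Any $n+1$ of them involve at most $m$ indices in total, and so have a common point by Step 1. Helly's theorem gives a point $z$ lying in all of them. It satisfies

$$\|z-x\|\le(1+\theta)\varphi_K(x),\qquad\varphi_K(z)\le\tfrac\theta3\cdot2(1+\theta)\rho\le\theta\varphi_K(x).\tag{4.4}$$

Now start from $x\in B(a,\delta/4)$ and iterate (4.4). The total displacement is at most $\frac{1+\theta}{1-\theta}\varphi_K(x)\le3\|x-a\|$, so the iterates remain in $B(a,\delta)$. They converge to a zero of $\varphi_K$. Thus

$$d(x,A_K)\le\frac{1+\theta}{1-\theta}\,\varphi_K(x)\quad\forall x\in B(a,\delta/4).$$

Since $\theta$ can be arbitrarily small and $\delta$ does not depend on $K$, the theorem follows. ∎

The Shapiro property itself now obeys a Helly-type theorem.

**Corollary 4.4.** *Let $\{A_i\}_{i\in I}$ be closed subsets of $X$ containing $a$, and let $q\ge1$. If $\{A_J\}_{J\in\mathcal I_n}$ has the uniform $q$-order Shapiro property at $a$, then so does $\{A_K\}_{K\in\mathcal I_\infty}$.*

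*Proof.* Theorem 4.1 applies by Proposition 3.3. Fix $\varepsilon\in(0,1)$, and let $u,v\in A_K$ be distinct and sufficiently close to $a$. Apply Lemma 3.2 to each $A_J$ with $J\in\mathcal I_n$, $J\subset K$, taking $x=v$, $\rho=\|v-u\|$, and $\kappa=\varepsilon\rho^q$. Together with (4.1) for $\theta=1$, this gives

$$d(u+t(v-u),A_K)\le2\varepsilon t\|v-u\|^q\quad\forall t\in[0,1/2].$$

By (2.1), $d(v-u,T(A_K,u))\le2\varepsilon\|v-u\|^q$. All neighborhoods used are independent of $K$. ∎

We come to the Helly-type theorem for calmness.

**Theorem 4.5.** *Let $p>0$, $q\ge1$, and $pq\ge1$. Suppose that $\{\operatorname{gph}(M_J)\}_{J\in\mathcal I_n}$ has the uniform $q$-order Shapiro property at $(0,\bar x)$ or, more generally, is $q$-order asymptotically convex there. Then*

$$\tau_{p,\infty}=\tau_{p,n}.$$

*In particular, if $I$ is finite and every subsystem with at most $n$ members is $p$-order calm at $(0,\bar x)$, then so is $M_I$.*

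*Proof.* Only $\tau_{p,\infty}\le\tau_{p,n}$ needs proof, and we may assume $\tau_{p,n}<\infty$. Fix $\tau>\tau_{p,n}$, so that (2.4) holds for $k=n$ with some radius.

We claim that $\{S_J\}_{J\in\mathcal I_n}$ is asymptotically convex at $\bar x$. Let $\varepsilon\in(0,1)$. Let $F\subset S_J$ be finite and sufficiently close to $\bar x$, with diameter $\Delta\in(0,1]$, and let $z\in\operatorname{conv}F$. Since $\{0\}\times F\subset\operatorname{gph}(M_J)$, there is $(y,x)\in\operatorname{gph}(M_J)$ such that

$$\|y\|+\|x-z\|\le\varepsilon\Delta^q.$$

This pair is close to $(0,\bar x)$, so (2.4) applies to it. Using $q\ge1$ and $pq\ge1$, we obtain

$$d(z,S_J)\le\varepsilon\Delta^q+\tau\varepsilon^p\Delta^{pq}\le(\varepsilon+\tau\varepsilon^p)\Delta.$$

The neighborhoods are independent of $J$, which proves the claim.

Apply Theorem 4.1 to the sets $M_i(0)$. If $x\in M_K(y)$ and $J\subset K$, then $x\in M_J(y|_J)$ and $\|y|_J\|\le\|y\|$. Hence, for every $\theta>0$,

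$$d(x,S_K)\le(1+\theta)\sup_{J\in\mathcal I_n,\ J\subset K}d(x,S_J)\le(1+\theta)\tau\|y\|^p$$

for all $(y,x)\in\operatorname{gph}(M_K)$ in a ball about $(0,\bar x)$ whose radius is independent of $K$. Thus $\tau_{p,\infty}\le(1+\theta)\tau$. Let $\theta\to0^+$ and $\tau\to\tau_{p,n}$. ∎

Let $\eta_n$ be the supremum of all $\eta>0$ for which there is $\delta>0$ such that

$$DM_J(0,u)(\eta B_{Y_J})\subset T(S_J,u)+B_X\quad\forall J\in\mathcal I_n,\ u\in S_J\cap B(\bar x,\delta).\tag{4.5}$$

**Corollary 4.6.** *If $\{\operatorname{gph}(M_J)\}_{J\in\mathcal I_n}$ has the uniform Shapiro property at $(0,\bar x)$, then $\tau_{1,\infty}=1/\eta_n$.*

*Proof.* By Theorem 4.5 it suffices to show that $\tau_{1,n}=1/\eta_n$. This is a uniform version of Theorem 1.1, and we follow the argument of [17]. By homogeneity, the inclusion in (4.5) is equivalent to

$$d(h,T(S_J,u))\le\|v\|/\eta\quad\forall(v,h)\in T(\operatorname{gph}(M_J),(0,u)).\tag{4.6}$$

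Suppose that (2.4) holds with $p=1$ and $k=n$, and let $u\in S_J\cap B(\bar x,\delta)$. For $(v,h)$ as in (4.6), take $t_j\to0^+$ and $(v_j,h_j)\to(v,h)$ with $u+t_jh_j\in M_J(t_jv_j)$. Then $d(u+t_jh,S_J)\le t_j(\tau\|v\|+o(1))$. By (2.1), inequality (4.6) holds with $\eta=1/\tau$. Hence $1/\eta_n\le\tau_{1,n}$.

Conversely, assume (4.5) and fix $\varepsilon>0$. Let $(y,x)\in\operatorname{gph}(M_J)$ be close to $(0,\bar x)$, with $x\notin S_J$, and let $u$ be a nearest point of $S_J$ to $x$. The Shapiro property gives $(v,h)\in T(\operatorname{gph}(M_J),(0,u))$ within distance $e:=\varepsilon(\|y\|+\|x-u\|)$ of $(y,x-u)$. By (2.2) and (4.6),

$$\|x-u\|\le e+\frac{\|y\|+e}\eta.$$

With $c:=\varepsilon(1+1/\eta)$, this reads $(1-c)\,d(x,S_J)\le(1/\eta+c)\|y\|$, on a neighborhood independent of $J$. Letting $\varepsilon\to0^+$ gives $\tau_{1,n}\le1/\eta$. ∎

## 5. Thresholds for $p$-order calmness

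We now show that the number $n$ and the condition $pq\ge1$ are both sharp, already for collections of sets.

Let $h(n,p,q)$ be the least positive integer $k$ for which the following holds. Whenever finitely many closed subsets of $\mathbb R^n$ have the $q$-order Shapiro property at a common point, and all subcollections with at most $k$ members are $p$-order regular there, the whole collection is $p$-order regular there. Put $h(n,p,q):=\infty$ if there is no such $k$.

**Theorem 5.1.** *For $n\ge2$, $0<p\le1$, and $q\ge1$,*

$$h(n,p,q)=\begin{cases}n&\text{if }pq\ge1\text{ or }q>2,\\ \infty&\text{otherwise.}\end{cases}$$

*Proof. Upper bound.* If $pq\ge1$, then $h\le n$ by Proposition 3.4 and Theorem 4.5. If $q>2$, the sets are locally convex by Proposition 3.5, and Theorem 4.1 gives $h\le n$.

*Lower bound.* Choose an integer $N$ with $2Np>1$. Consider the $n$ convex sets defined by the inequalities

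$$-x_i\le0\quad(1\le i<n),\qquad x_1+\dots+x_{n-1}+x_n^{2N}\le0.\tag{5.1}$$

Each proper subsystem satisfies Slater's condition and therefore has a local linear error bound [15]. The corresponding sets are thus linearly regular, and hence $p$-order regular, at $0$. The full intersection is $\{0\}$, whereas $(0,\dots,0,t)$ is within $t^{2N}$ of every set. So the collection is not $p$-order regular at $0$, and $h\ge n$.

*The case $pq<1$ and $q\le2$.* Put $\beta:=1/p>q$ and fix $m\ge2$. We construct $m+1$ sets in $\mathbb R^2$ with the $q$-order Shapiro property at $0$. Every proper subcollection will be $p$-order regular at $0$, and the whole collection will not be regular of any positive order. Taking products with $\mathbb R^{n-2}$ then gives $h=\infty$.

For each $k\ge1$, divide $[2^{-k},2^{-k+1}]$ into equal intervals of length $s_k:=2^{-k-k^2}$. Color the interior division points consecutively with the colors $1,\dots,m,1,\dots,m,\dots$. Let

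$$Z_0:=(-\infty,0]\cup\{2^{-k}:k\ge1\}\cup[1,\infty),$$

and let $Z$ consist of $Z_0$ and all colored points. For $1\le i\le m$, let $Z_i$ be the closed set obtained from $Z$ by deleting the points of color $i$.

Put $\psi(s):=(s(1-s))^\beta$ on $[0,1]$. Define $f_i:=0$ on $Z_i$, and

$$f_i(t):=\ell^\beta\psi\big((t-b)/\ell\big)$$

on each complementary interval $(b,b+\ell)$ of $Z_i$. Then

$$\big(d(t,Z_i)/2\big)^\beta\le f_i(t)\le d(t,Z_i)^\beta.\tag{5.2}$$

In particular, $f_i'=0$ on $Z_i$.

Since $q-1\le\min\{\beta-1,1\}$, there is a constant $C$ such that $|f_i'(t)-f_i'(t')|\le C\ell^{\beta-q}|t-t'|^{q-1}$ for distinct $t,t'\in[b,b+\ell]$. Every complementary interval meeting $(-\delta,\delta)$ has length at most $\delta$. It follows that

$$|f_i'(t)-f_i'(t')|\le2C\delta^{\beta-q}|t-t'|^{q-1}\quad\text{for distinct }t,t'\in(-\delta,\delta).\tag{5.3}$$

The functions $f_i$ are $C^1$ and Lipschitz. Let

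$$A_0:=\mathbb R\times(-\infty,0],\qquad A_i:=\operatorname{epi}f_i\quad(1\le i\le m).$$

At a boundary point $u=(t,f_i(t))$, every $v=(t',s')\in A_i$ satisfies

$$d(v-u,T(A_i,u))\le|f_i(t')-f_i(t)-f_i'(t)(t'-t)|.$$

At interior points the tangent cone is $\mathbb R^2$. So (5.3) shows that these sets have the $q$-order Shapiro property at $0$, as does the half-plane $A_0$.

The full intersection is $Z_0\times\{0\}$. The point $(3\cdot2^{-k-1},0)$ has distance $2^{-k-1}$ from it and, by (5.2), distance at most $s_k^\beta$ from each $A_i$. This excludes regularity of every positive order.

It remains to examine proper subcollections. There is $L\ge1$ such that

$$f_i(t)-s\le L\,d((t,s),A_i)\quad\text{for all }(t,s)\text{ and }1\le i\le m.$$

A subcollection that omits $A_0$ is therefore linearly regular, as one sees by moving vertically upward.

Now consider $A_0$ together with $\{A_i\}_{i\in J}$, where $\emptyset\ne J\subsetneq\{1,\dots,m\}$. The intersection is $Z_J\times\{0\}$, with $Z_J:=\bigcap_{i\in J}Z_i$. We claim that

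$$d(t,Z_J)\le(2m+1)\max_{i\in J}d(t,Z_i)\quad\forall t\in\mathbb R.\tag{5.4}$$

Let $z$ be a nearest point of $Z$ to $t$. If $z\in Z_J$, the claim is clear. Otherwise $z$ has a color $i\in J$ and belongs to a grid of spacing $s_k$. Then $|t-z|\le s_k/2$ and $d(t,Z_i)\ge s_k/2$. Within $m$ grid steps of $z$ there is either a color outside $J$ or a point of $Z_0$. Hence $d(t,Z_J)\le(m+\frac12)s_k$, which proves (5.4).

Suppose that $(t,s)$ is within $\rho$ of every member of this subcollection. Then $-L\rho\le s\le\rho$, and $f_i(t)\le(L+1)\rho$ for $i\in J$. By (5.2) and (5.4),

$$d\big((t,s),Z_J\times\{0\}\big)\le L\rho+2(2m+1)\big((L+1)\rho\big)^p.$$

Since $p\le1$, the subcollection is $p$-order regular at $0$. ∎

The functions in this construction have limited smoothness. The last result of this section shows that additional smoothness does not lower the threshold below $1/2$.

**Theorem 5.2.** (i) *For a finite system of $C^2$ equations and inequalities in $\mathbb R^n$ with right-hand side perturbations, $\tau_{p,\infty}=\tau_{p,n}$ for every $p>1/2$.*

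(ii) *Let $n\ge3$, $0<p\le1/2$, and $m\ge5$. There is a system of $m+1$ polynomial inequalities in $\mathbb R^n$ that is not $p$-order calm at the origin, although every proper subsystem is $\frac12$-order calm, and hence $p$-order calm, there.*

*Proof.* For (i), apply Proposition 3.4 and Theorem 4.5 with $q=\max\{1,1/p\}<2$.

For (ii), it suffices to treat $n=3$. Let $e_i:=(\cos(2\pi i/m),\sin(2\pi i/m))$ for $1\le i\le m$. Choose $c$ with $\cos(2\pi/m)<c<\cos(\pi/m)$ and an even integer $N$ with $2Np>1$. In the variables $(t,z)\in\mathbb R\times\mathbb R^2$, consider

$$t^{2N}-\|z\|^2\le0,\qquad\langle e_i,z\rangle-ct^N\le0\quad(1\le i\le m),\tag{5.5}$$

where the norm is Euclidean. The last $m$ inequalities imply $\|z\|\le\gamma t^N$, where $\gamma:=c/\cos(\pi/m)<1$. So the origin is the only solution. The point $(t,0)$ violates (5.5) by only $t^{2N}$, and hence the system is not $p$-order calm.

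For $J\subsetneq\{1,\dots,m\}$, put

$$P:=\{z:\langle e_i,z\rangle\le c\ \ \forall i\in J\},\qquad Q:=P\cap B[0,1],\qquad W:=\{z\in P:\|z\|=1\}.$$

The set $W$ is nonempty, since it contains $e_l$ for each $l\notin J$. We claim that

$$d(z,W)\le\frac4{1-\gamma}\sqrt{1-\|z\|^2}\quad\forall z\in Q.\tag{5.6}$$

Each vertex of $P$ has norm $c/\cos(k\pi/m)$ for some $1\le k<m/2$, and this number is either $\gamma$ or greater than $1$. So every extreme point of $Q$ has norm $\gamma$ or $1$. Write $z=\sum_j\mu_jv_j$ as a convex combination of extreme points, and put $\sigma:=\sqrt{1-\|z\|^2}$. Then

$$\sum_j\mu_j\|v_j-z\|^2=\sum_j\mu_j\|v_j\|^2-\|z\|^2\le\sigma^2,$$

so $\|v_j-z\|\le\sigma$ for some $j$. If $\|v_j\|=1$, then (5.6) follows. Otherwise $1-\sigma\le\|z\|\le\gamma+\sigma$. Then $\sigma\ge(1-\gamma)/2$, and (5.6) follows from $d(z,W)\le2$.

Now let $(t,z)$ be near the origin and violate a proper subsystem of (5.5) by at most $\rho\le1$. Keep $t$ fixed and put $s:=t^N$. By Hoffman's error bound [9], there is $z'$ that satisfies the inequalities of the subsystem which are linear in $z$, with $\|z'-z\|\le H\rho$. The constant $H$ does not depend on $t$.

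If $(t,z')$ solves the subsystem, we are done. Otherwise the subsystem contains the first inequality of (5.5), its remaining indices form a proper subset $J$, and $\|z'\|<s$. Since $\|z\|,\|z'\|\le1$, we have $s^2-\|z'\|^2\le(1+2H)\rho$. Applying (5.6) to $z'/s$ gives a solution within distance

$$H\rho+\frac4{1-\gamma}\sqrt{(1+2H)\rho}$$

of $(t,z)$. This proves $\frac12$-order calmness. ∎

## 6. Application to linear regularity for an arbitrary collection of closed sets

Let $\{A_i\}_{i\in I}$ be closed subsets of $X$ with a common point $a$, and let $\tau_{1,k}$ be defined through (2.6). Thus $\tau_{1,\infty}<\infty$ means that all subcollections are linearly regular at $a$ with a common constant on a common neighborhood. For finite $I$, this is innate linear regularity at $a$.

Adapting the local normality constant of [17], let $\lambda_n$ be the supremum of all $\kappa>0$ for which there is $\delta>0$ such that

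$$\bigcap_{i\in J}\big(T_C(A_i,u)+\kappa B_X\big)\subset T(A_J,u)+B_X\quad\forall J\in\mathcal I_n,\ u\in A_J\cap B(a,\delta).\tag{6.1}$$

**Theorem 6.1.** *Let $I$ be an arbitrary nonempty index set.*

(i) *If $\{A_i\}_{i\in I}$ has the uniform Shapiro property at $a$, then $\tau_{1,\infty}=\tau_{1,n}$.*

(ii) *If $\{A_i\}_{i\in I}$ has the uniform C-Shapiro property at $a$, then $\tau_{1,\infty}=1/\lambda_n$.*

*Proof.* Part (i) follows from Proposition 3.4 and Theorem 4.5. Since $T_C\subset T$, part (i) also applies under the hypothesis of (ii). It remains to show that $\tau_{1,n}=1/\lambda_n$.

By homogeneity, the inclusion in (6.1) is equivalent to

$$\kappa\,d(h,T(A_J,u))\le\max_{i\in J}d(h,T_C(A_i,u))\quad\forall h\in X.\tag{6.2}$$

Suppose that (2.6) holds with $p=1$ and $k=n$. Apply it at $x=u+th$, divide by $t$, and let $t\to0^+$. By (2.1) we obtain (6.2) with $\kappa=1/\tau$. Hence $1/\lambda_n\le\tau_{1,n}$.

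Conversely, assume (6.1) and let $0<\varepsilon<\kappa/2$. For $J\in\mathcal I_n$ and $x$ near $a$, choose nearest points $u\in A_J$ and $x_i\in A_i$, $i\in J$, to $x$. Then $\|x_i-u\|\le2\|x-u\|$. The uniform C-Shapiro property gives

$$d(x-u,T_C(A_i,u))\le d(x,A_i)+2\varepsilon\|x-u\|\quad\forall i\in J.$$

By (2.2) and (6.2),

$$(\kappa-2\varepsilon)\,d(x,A_J)\le\max_{i\in J}d(x,A_i)$$

on a neighborhood of $a$ independent of $J$. Letting $\varepsilon\to0^+$ and $\kappa\to\lambda_n$ gives $\tau_{1,n}\le1/\lambda_n$. ∎

*Remark.* Theorem 6.1 allows the collection to be both infinite and nonconvex, and its criterion involves no intersection of more than $n$ sets. It also accounts for the example $A_i=\frac1iB_X$, $i\in\mathbb N$, given in [17]. That collection is linearly regular, but its local normality constant is $0$, because tangent cones are examined only at the single common point. Condition (6.1) examines them on the partial intersections as well, and gives $\lambda_n=1=1/\tau_{1,\infty}$.
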